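# Sequential multiple testing with exclusive hypotheses: exponential lower bounds on the cost of monotone stopping rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $K$ independent data streams, each following one of $M$ hypotheses, and ask how much computation a sequential test needs to benefit from prior information on the hypothesis configuration. We count the operations per time step of *monotone rules*. These decide whether to stop by applying nondecreasing two-argument operations, chosen without knowledge of the densities, to the current log-likelihood ratios. The asymptotically optimal procedure of Xing (2026) is one of them. Suppose that the hypotheses form $p$ exclusive pairs, that $p$ is large, and that $K$ exceeds a suitable power of $p$. For monotone rules that control all familywise error probabilities, we prove without any complexity assumption that:

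(i) asymptotic optimality requires $(2-\epsilon)^p$ operations, and the base $2$ is exact;

(ii) at equal error levels, the base needed for asymptotic efficiency $\eta$ lies between $1+\eta/e$ and $1+\eta$;

(iii) at suitably unequal levels, every rule with at most $(2-\epsilon)^p$ operations gains almost nothing from the prior information in some Gaussian model where an arbitrarily large gain is possible.

The same bounds hold in a single Gaussian model with composite hypotheses, even for monotone rules tailored to it. In contrast, known numbers of streams, or lower bounds on them, can be exploited optimally with $O(KM+M^3)$ operations.

## I. Introduction

Consider a system that observes several data streams until it can assign a hypothesis to each of them with small error probabilities. Knowing that some assignments are impossible can shorten the observation period considerably. To obtain this saving, the system must recognize, at every time step, whether all remaining assignments except one have been ruled out. This work concerns the cost of that task.

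For two hypotheses per stream and information on the number of signals, Song and Fellouris (2017) obtained simple asymptotically optimal rules. Liu and Song (2026) developed a second-order theory in that setting. Xing (2026) treated any number of hypotheses and arbitrary prior information, with three goals: reliability, computational efficiency and asymptotic optimality. That paper proves the first and the third in full generality. For the second, it restricts the comparisons to minimal sets of alternatives, which it describes for known numbers, known lower bounds, and one pair of exclusive hypotheses. These sets can still be very large. This leaves open how far the computation can be reduced, by reorganizing it, by changing the stopping rule, or by accepting a larger sample size.

Our first contribution is a lower bound for the prior information consisting of $p$ disjoint exclusive pairs. It covers every density-free rule built from nondecreasing operations on the current evidence. With polynomially many streams, such a rule needs $(2-\epsilon)^p$ operations per step to be reliable and asymptotically optimal. A search over the $2^p$ ways of keeping one hypothesis from each pair is therefore essentially unavoidable for these rules. If the error levels may be unequal, the same cost is needed to come within any constant factor of the optimal sample size.

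Our second contribution is a procedure that trades observations for computation at equal error levels. It has asymptotic efficiency $\eta$ and uses $O(Kp^5(1+\eta)^p)$ operations. The lower bound shows that, among monotone rules, $1+\eta$ cannot be replaced by $1+\eta/e$.

The difference between exclusion and counting explains these results. When the group sizes are known, a stream that changes its hypothesis leaves one vacancy, which one other stream fills. Corrections travel along a path, so a shortest-path computation handles all of Xing's cyclic gaps at once. Under exclusion, one move can evict a whole group. Every evicted stream needs a destination, and the destinations must be compatible. To stop is to certify that no plausible compatible choice exists.

We know of no earlier lower bound on the cost of stopping in this problem. Song and Fellouris (2025) found a computational barrier for a different task, the simulation of error probabilities. For fixed-sample tests, computational gaps are usually derived from hardness conjectures (Berthet and Rigollet, 2013) or proved for low-degree statistics (e.g., Choi et al., 2026).

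Our computational model is the monotone real circuit of Pudlák (1997) and Haken and Cook (1999). We use the bottleneck counting of the latter, in a form close to the criterion of Jukna (1999). Applying it to random clauses of logarithmic width is an idea of Fleming et al. (2017) and Hrubeš and Pudlák (2017). We tune that construction to obtain the exact base and to allow approximation. The base in Theorem III.1 was found by Esmer et al. (2022) as the cost of approximate subset minimization with a membership oracle. Here the rule sees its entire input.

Section II sets up the problem. Section III gives the lower bounds and Section IV the procedures. Section V revisits Xing's examples, Section VI treats composite hypotheses and arbitrary algorithms, and Section VII concludes. The longer proofs are in the appendices.

## II. Problem formulation

The streams $k\in[K]$ are independent, and each consists of i.i.d. observations. A *model* specifies densities $f^k_1,\dots,f^k_M$ for every stream, with Kullback–Leibler divergences $I^k_{i,j}\in(0,\infty)$ for $i\ne j$. A configuration $H\in[M]^K$ assigns hypothesis $H^k$ to stream $k$, and $H_i=\{k:H^k=i\}$. The prior information is that $H\in\mathcal A$.

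A procedure consists of a stopping time $T$ and a decision $D\in[M]^K$. For levels $\alpha=(\alpha_{i,j})$, it belongs to $\Delta(\alpha,\mathcal A)$ if, under every $H\in\mathcal A$, it stops almost surely and
$$\mathrm P_H(H_i\cap D_j\neq\emptyset)\le\alpha_{i,j}\quad\text{for all }i\ne j.$$
Let $\mathcal L_H(\alpha,\mathcal A)$ be the infimum of $\mathrm E_H[T]$ over this class.

### A. Evidence and optimal sample size

Let $\ell^k_i(n)$ be the log-likelihood of hypothesis $i$ in stream $k$ at time $n$. Let $\hat H(n)$ maximize it in each stream. The *evidence matrix* $z(n)$ has entries
$$z_{k,l}(n)=\max_i\ell^k_i(n)-\ell^k_l(n).$$
An *$H$-matrix* is a $K\times M$ matrix whose entries $(k,H^k)$ are zero and whose other entries are positive. Under $\mathrm P_H$, almost surely $\hat H(n)=H$ for large $n$, and $z(n)/n$ converges to the *drift* $I$. This is the $H$-matrix with entries $I_{k,l}=I^k_{H^k,l}$.

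Every $H$-matrix $I$ is the drift of a Gaussian model: let $f^k_l$ be the normal density on $\mathbb R^M$ with mean $\sqrt{2I_{k,l}}\,e_l$ and identity covariance.

For a given $H\in\mathcal A$ and a nonnegative matrix $x$, put
$$x[A]=\sum_k x_{k,A^k},\qquad d_{i,j}(x)=\min\{x[A]:A\in\mathcal A,\ H_i\cap A_j\ne\emptyset\},\qquad d(x)=\min_{i\ne j}d_{i,j}(x),$$
with $\min\emptyset=\infty$. The procedure of Xing (2026) stops and selects $H=\hat H(n)$ as soon as
$$\hat H(n)\in\mathcal A\quad\text{and}\quad d_{i,j}(z(n))\ge a_{j,i}\ \text{ for all }i\neq j.\tag{1}$$

We use the following results of that paper. The procedure stops almost surely. It belongs to $\Delta(\alpha,\mathcal A)$ when $a_{i,j}=|\log\alpha_{i,j}|+K\log M$. As all thresholds grow, its expected sample size is at most $(1+o(1))\max_{i\ne j}a_{j,i}/d_{i,j}(I)$. Finally,
$$\mathcal L_H(\alpha,\mathcal A)\sim\max_{i\ne j}\frac{|\log\alpha_{j,i}|}{d_{i,j}(I)}\quad\text{as }\max_{i\ne j}\alpha_{i,j}\to0.\tag{2}$$

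A *ray* is a family of levels $\alpha_{i,j}=e^{-c_{i,j}a}$ with fixed $c_{i,j}>0$ and $a\to\infty$. Along a ray, $\mathcal L_H\sim\tau(I)\,a$, where
$$\tau(I)=\max_{i\ne j}c_{j,i}/d_{i,j}(I).$$

### B. Monotone rules

A *monotone circuit* is a sequence of gates with values in $[-\infty,\infty]$. Each gate applies a function that is nondecreasing in both arguments to two inputs or earlier gates. The circuit *accepts* if its last value is positive.

A *rule* specifies a procedure for every model and every $\alpha$. It is *reliable* if these procedures belong to $\Delta(\alpha,\mathcal A)$.

**Definition.** A rule is *monotone with cost $N$* if, for every $\alpha$ and $H\in\mathcal A$, there is a monotone circuit with at most $N$ gates, the same for all models, with the following property. On the event $\{T\ge n,\ \hat H(n)=H\}$, we have $T=n$ if and only if the circuit accepts $(z(n),-n)$.

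The gates may be arbitrarily complicated, and the circuit may depend on $\alpha$ and $H$ in any way. Sums, minima, order statistics and likelihood mixtures are all available, the last through $(x,y)\mapsto-\log(e^{-x}+e^{-y})$. The input $-n$ permits thresholds that grow with time. The decision, and the behavior when $\hat H(n)\notin\mathcal A$, are unrestricted. The class contains (1) and the gap rule of Song and Fellouris (2017).

We require the circuit to be the same for all models because it could otherwise contain the numbers $d_{i,j}(I)$ as precomputed constants. Section VI removes this requirement in two ways.

A rule has *efficiency* $\eta\in(0,1]$ if $\limsup \mathrm E_H[T]/\mathcal L_H(\alpha,\mathcal A)\le1/\eta$ as the levels vanish, for every model and every $H\in\mathcal A$. Efficiency $1$ is asymptotic optimality. Let $N(\mathcal A,\eta)$ be the least cost of a reliable monotone rule with efficiency $\eta$. Let $N^=(\mathcal A,\eta)\le N(\mathcal A,\eta)$ be the same quantity when only equal levels are considered.

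Our main example has $M=2p$. Write $u'=u+p$ for $u\in[p]$, and let
$$\mathcal A_p=\{A\in[M]^K:\ A_u=\emptyset\text{ or }A_{u'}=\emptyset,\text{ for every }u\in[p]\}.$$

## III. Universal lower bounds

We begin with equal levels. Define
$$\psi(\eta)=\eta(1-\eta)^{(1-\eta)/\eta},\qquad\psi(1)=1,$$
and note that $\eta/e<\psi(\eta)\le\eta$.

**Theorem III.1.** *For any $\eta\in(0,1]$ and $\epsilon\in(0,1)$ there is $\kappa$ such that, for all large $p$ and all $K\ge p^\kappa$,*
$$N^=(\mathcal A_p,\eta)\ge(1+\psi(\eta)-\epsilon)^p.$$

*Proof.* See Appendix A. ∎

In particular, asymptotic optimality costs at least $(2-\epsilon)^p$. The bound weakens as $\eta$ decreases, and Section IV shows that it has to. This relief disappears when one type of error is controlled much more strictly than the others.

**Theorem III.2.** *For any $\epsilon\in(0,1)$ there is $\kappa$ such that, for all large $p$ and all $K\ge p^\kappa$, some ray and some $H\in\mathcal A_p$ have the following property. For every reliable monotone rule for $\mathcal A_p$ with cost at most $(2-\epsilon)^p$, there is a Gaussian model in which*
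$$\lim_{a\to\infty}\frac{\mathcal L_H(\alpha,[M]^K)}a=1,\qquad \lim_{a\to\infty}\frac{\mathcal L_H(\alpha,\mathcal A_p)}a\le\epsilon,\qquad\limsup_{a\to\infty}\frac{\mathrm E_H[T]}a\ge1-\epsilon.$$
*Consequently, $N(\mathcal A_p,\eta)>(2-\epsilon)^p$ whenever $\eta>\epsilon/(1-\epsilon)$.*

*Proof.* See Appendix A. ∎

In this model the prior information could reduce the sample size by a factor of at least $1/\epsilon$. The rule nevertheless samples almost as long as an optimal test that ignores it.

Both proofs turn the two statistical requirements into requirements on one circuit. Efficiency forces it to accept a scaled drift when all alternatives are distant. Reliability forces it to reject when one alternative is close. We construct drifts whose close alternatives correspond to small hitting sets of a set system. Any monotone circuit that separates the two cases yields a covering of these hitting sets by slightly larger sets, and a volume comparison gives the bound.

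## IV. Methodology

### A. An exhaustive procedure

The following implementation of (1) shows that the base $2$ above is exact.

**Proposition IV.1.** *If $\mathcal A=\sigma_1^K\cup\dots\cup\sigma_s^K$ with $\sigma_1,\dots,\sigma_s\subseteq[M]$, then (1) has cost $O(sKM)$. In particular, $N(\mathcal A_p,1)=O(Kp2^p)$.*

*Proof.* For one such set $\sigma$, compute $y_k=\min_{l\in\sigma}z_{k,l}$. Then compute all the sums $\sum_{v\ne k}y_v$ from prefix and suffix sums. For $j\in\sigma$, the minimum of $z[A]$ over $A\in\sigma^K$ with $A^k=j$ is $z_{k,j}+\sum_{v\ne k}y_v$. Minimizing over $k\in H_i$ and $\sigma\ni j$ gives $d_{i,j}(z)$. For $\mathcal A_p$, use the $2^p$ sets that contain one hypothesis from each pair. ∎

### B. The proposed procedure

Now let all levels equal $\alpha$, and fix $\eta\in(0,1)$. We replace $d(z)$ by a cheaper statistic.

Fix $H\in\mathcal A_p$ and a nonnegative matrix $z$ that vanishes at the entries $(k,H^k)$. Rename the hypotheses within each pair so that those used by $H$ form a set $U\subseteq[p]$. Call $v'$ *blocked* if $v\in U$. Let $z_0$ be the smallest $z_{k,l}$ with $l\ne H^k$ and $l$ not blocked. For $F\subseteq U$ and $u\in U$, let
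$$w_u(F)=\sum_{k\in H_u}\min_{v\in F}z_{k,v'}.$$
This is the price of emptying group $u$ when the pairs in $F$ are switched. It is nonincreasing in $F$. We have
$$d(z)=\min\Big\{z_0,\ \min_{\emptyset\ne F\subseteq U}\sum_{u\in F}w_u(F)\Big\}.\tag{3}$$

Indeed, each finite term on the right is attained by a member of $\mathcal A_p\setminus\{H\}$. Conversely, let $A$ be such a member. If it moves a stream to a hypothesis that is not blocked, then $z[A]\ge z_0$. Otherwise $F=\{v\in U:A_{v'}\ne\emptyset\}$ is nonempty, and every stream in $H_u$ with $u\in F$ moves to some $v'$ with $v\in F$.

Instead of trying every $F$, we try a list of budget vectors. Lemma D.3 provides a set $\mathcal T\subseteq[0,\infty]^p$ of size $O(p^3(1+\eta)^p)$ with the following property. Whenever $F\subseteq[p]$ and the numbers $x_u\ge0$, $u\in F$, sum to at most $1$, some $t\in\mathcal T$ satisfies
$$t_u\ge x_u\ \text{ for all }u\in F,\qquad\sum_{u\notin F}t_u\le1/\eta-1.\tag{4}$$

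For each $t\in\mathcal T$ we repeatedly remove the groups whose price exceeds their budget, as in the cost-sharing mechanism of Moulin (1999):
$$F_0=U,\qquad F_{s+1}=\{u\in F_s:w_u(F_s)\le t_u\}.$$
Put $g_t(z)=\sum_{u\in U}\min\{t_u,w_u(F_p)\}$ if $F_p\ne\emptyset$, and $g_t(z)=\infty$ otherwise. Let
$$g(z)=\min\{z_0,\ \min_{t\in\mathcal T}g_t(z)\}.$$
With $b=|\log\alpha|+K\log M$, the proposed procedure stops and selects $H=\hat H(n)$ as soon as
$$\hat H(n)\in\mathcal A_p\quad\text{and}\quad g(z(n)/b)>1/\eta.\tag{5}$$

### C. Error control and asymptotic efficiency

**Theorem IV.1.** *At equal levels, rule (5) is reliable, is monotone, and has efficiency $\eta$. Its cost is $O(Kp^5(1+\eta)^p)$, with an absolute implied constant.*

*Proof.* See Appendix B. ∎

For instance, if we accept twice the optimal sample size, the base falls from $2$ to a value between $1.25$ and $1.5$. The choice $\eta=(\log p)/p$ gives a rule of polynomial cost.

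## V. Examples

We now show that every example in Xing (2026) has polynomial cost, so the obstacle above comes from having many exclusive pairs.

### A. Known exact numbers and known lower bounds

Let $\mathcal A=\{A:|A_i|\ge L_i\text{ for all }i\}$. This includes known numbers ($\sum_iL_i=K$) and no prior information (all $L_i=0$). For known numbers, Xing's form of (1) has a criterion for each directed cycle on $[M]$, hence at least $(M-1)!$ criteria.

**Proposition V.1.** *For this prior information, (1) has cost $O(KM+M^3)$.*

*Proof.* Give the arc $u\to v$ the length $\lambda_{u,v}=\min_{k\in H_u}z_{k,v}$. Let $\rho$ be the shortest-path distance, and let $R=\{u:|H_u|>L_u\}$. We claim that
$$d_{i,j}(z)=\lambda_{i,j}+\min_{u\in R\cup\{j\}}\rho(u,i).$$

The arcs of a simple path from $u$ to $i$, together with $i\to j$, have distinct tails. They can therefore be realized by distinct streams, and the resulting configuration respects the lower bounds. This proves "$\le$".

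Conversely, take $A\in\mathcal A$ with $H_i\cap A_j\ne\emptyset$. Draw an arc $H^k\to A^k$ for every moved stream, and delete one arc $i\to j$. Let $W$ be the set of vertices from which $i$ is reachable, including $i$. No remaining arc enters $W$. If $W$ avoided $R\cup\{j\}$, the deleted arc would leave $W$, so $A$ would place fewer than $\sum_{u\in W}L_u$ streams in $W$. Hence the remaining arcs contain a path from $R\cup\{j\}$ to $i$, which proves "$\ge$".

The lengths take $O(KM)$ minima. The distances take $O(M^3)$ sums and minima (Floyd, 1962). ∎

### B. One pair of exclusive hypotheses

Here the minimal sets of alternatives can have exponentially many members in $K$. Proposition IV.1 applies with $s=2$, so the cost is only $O(KM)$.

## VI. Extension to composite hypotheses and arbitrary algorithms

### A. Composite hypotheses

With composite hypotheses, a single model suffices for the lower bounds. In the *largest-mean model*, stream $k$ is normal on $\mathbb R^M$ with unknown mean $\theta^k$ and identity covariance. Hypothesis $l$ states that
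$$\theta^k\in\Theta_l=\{x:x_l>x_i\text{ for all }i\ne l\}.$$
As in Xing (2026), $\ell^k_l(n)$ is now the supremum of the log-likelihood over $\Theta_l$. Reliability and efficiency are required at every parameter whose configuration lies in $\mathcal A$.

**Theorem VI.1.** *Theorems III.1, III.2 and IV.1 and Propositions IV.1 and V.1 hold for rules designed for the largest-mean model alone. In Theorem III.2, "a Gaussian model" is replaced by "a parameter value". In (1) and (5), the thresholds are replaced by those in (9).*

*Proof.* See Appendix C. ∎

### B. Arbitrary algorithms

The last result allows an algorithm to know the densities, to use any operations, and to carry work over from one step to the next. Its conclusion is conditional.

Consider a possibly randomized algorithm whose input consists of $p$, $K$, Bernoulli hypotheses with success probabilities in $Q^{-1}\mathbb Z$, and levels $2^{-a_{i,j}}$ with integer $a_{i,j}$. Call it *polynomial* if it processes the first $n$ time steps in time polynomial in $p,K,Q,n$ and $\max a_{i,j}$.

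**Proposition VI.1.** *Fix $\eta\in(0,1]$ and a positive polynomial $\Pi$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial algorithm implements, for every input, a procedure in $\Delta(\alpha,\mathcal A_p)$ with*
$$\mathrm E_H[T]\le\frac1\eta\max_{i\ne j}\frac{a_{j,i}}{d_{i,j}(I)}+\Pi(p,K,Q)\quad\text{for all }H\in\mathcal A_p.$$

*Proof.* See Appendix C. ∎

## VII. Conclusion and discussions

For monotone rules, the computational savings of Xing (2026) can be pushed to polynomial cost in each of that paper's examples, but not for arbitrary prior information. Disjoint exclusive pairs force exponential cost. The base is exactly $2$ for asymptotic optimality, and also for any fixed positive efficiency when the levels may be unequal.

We have not determined the exact base at equal levels for $\eta<1$. It lies between $1+\psi(\eta)$ and $1+\eta$. It would also be useful to know how small $K$ can be in the lower bounds, and how unequal the levels must be in Theorem III.2. Our proof uses a ratio of $K/\epsilon^2$ between their logarithms.

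## Appendix A. Proofs in Section III

**Lemma A.1.** *Fix a reliable monotone rule, a ray and $H\in\mathcal A$, and let $C_a$ be the corresponding circuit. Let $I$ be an $H$-matrix, let $s>0$, and let $0<\gamma<\tau(I)$.*

*(i) If $\limsup\mathrm E_H[T]/a<s$ in the Gaussian model with drift $I$, then $C_a$ accepts $(saI,-\lceil\gamma a\rceil)$ for all large $a$.*

*(ii) If $\tau(I)>s$, then $C_a$ rejects $(saI,-\lceil\gamma a\rceil)$ for all large $a$.*

*Proof.* We first show that, in any model with drift $I$,
$$\mathrm P_H(T\le ta)\to0\quad\text{for every }0<t<\tau(I).\tag{6}$$
Choose $i\ne j$, a configuration $A\in\mathcal A$ with $H_i\cap A_j\ne\emptyset$, and a number $y$ with $tI[A]<y<c_{j,i}$. Let $Z$ be the log-likelihood ratio of $H$ against $A$ at time $\lfloor ta\rfloor$. Since $\mathrm P_A(D=H)\le\alpha_{j,i}$, a change of measure gives
$$\mathrm P_H(T\le ta,\ D=H)\le\mathrm P_H(Z>ya)+e^{ya}\alpha_{j,i}.$$
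The right side vanishes by the law of large numbers and the choice of $y$. Also $\mathrm P_H(D\ne H)\to0$, which proves (6).

(i) Choose $s'$ with $\limsup\mathrm E_H[T]/a<s'<s$. By Markov's inequality, $\liminf\mathrm P_H(T\le s'a)>0$. By (6) and the strong law, the following hold with probability tending to one: $T>\gamma a$, and for all $n\ge\gamma a$ we have $\hat H(n)=H$ and $z(n)\le(s/s')nI$ entrywise.

For large $a$ these events intersect. On the intersection, $C_a$ accepts $(z(T),-T)$, which is entrywise at most $(saI,-\lceil\gamma a\rceil)$. Monotonicity gives the claim.

(ii) Choose $s'$ with $s<s'<\tau(I)$, and consider the Gaussian model with drift $I'=(s'/\gamma)I$. Then $\tau(I')>\gamma$. At time $n=\lceil\gamma a\rceil$, with probability tending to one, $\hat H(n)=H$ and $z(n)\ge saI$. If $C_a$ accepts $(saI,-n)$, then $T\le n$ on this event. By (6) applied to $I'$, this is impossible for large $a$. ∎

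Both proofs below use the sets $S_1,\dots,S_m\subseteq[q]$ of Lemma D.2. A set $G\subseteq[q]$ *hits* $Y\subseteq[m]$ if it meets $S_k$ for every $k\in Y$. We write $Y_G=\{k:S_k\cap G\neq\emptyset\}$. We call $Y$ *far* if no set of size at most $\beta q$ hits it.

### Proof of Theorem III.1

Write $\psi=\psi(\eta)$. Let $q=p-1$ and $\beta=\psi/(\eta(1+\psi))\in(0,1)$. Fix $0<\delta<\delta'<\eta\beta$ and $\xi\in(0,1-\beta)$. Take the sets of Lemma D.2 for $\beta$ and $\xi$, and assume $K\ge m+q$.

Choose distinct streams $k_1,\dots,k_q$ outside $[m]$. Let $H^{k_u}=u$, and let all other streams follow hypothesis $p$. For $Y\subseteq[m]$, define the $H$-matrix $J(Y)$ as follows.

- The entries $(k_u,p')$ equal $1$.
- The entries $(k,u')$ with $k\in[m]$ and $u\in S_k$ equal $1/K$.
- The entries $(k,p')$ with $k\in H_p\setminus Y$ equal $1/K$.
- All other entries $(k,l)$ with $l\ne H^k$ equal $\Lambda=q$.

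Each entry is a nondecreasing function of at most one indicator $1\{k\in Y\}$.

Suppose that $G$ hits $Y$. Move $k_u$ to $p'$ for every $u\in G$. Move each $k\in Y$ to some $u'$ with $u\in G\cap S_k$, and move the rest of $H_p$ to $p'$. The result lies in $\mathcal A_p\setminus\{H\}$. In particular,
$$d(J(Y_G))\le|G|+1.\tag{7}$$

Conversely, suppose that $A\in\mathcal A_p\setminus\{H\}$ uses no entry of the fourth kind, and let $G=\{u:k_u\text{ is moved}\}$. A move to $u'$ with $u\le q$ forces $k_u$ to move to $p'$. Hence $A$ uses $p'$ in every case, and all of $H_p$ must move. Each $k\in Y$ then moves to some $u'$ with $u\in S_k$, and this $u$ belongs to $G$. Thus $G$ hits $Y$, and $J(Y)[A]\ge|G|$. Therefore
$$d(J(Y))\ge\beta q\quad\text{for far }Y.\tag{8}$$

Take a reliable monotone rule with efficiency $\eta$ and cost $N$. Use the ray $c_{i,j}=1$, for which $\tau=1/d$, and put $s=1/(\delta'q)$.

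- For far $Y$, (8) gives $\limsup\mathrm E_H[T]/a\le1/(\eta\beta q)<s$ in the model with drift $J(Y)$.
- For $|G|=\lfloor\delta q\rfloor$ and large $q$, (7) gives $\tau(J(Y_G))>s$.

Only finitely many matrices are involved, so Lemma A.1 applies to all of them with a common small $\gamma$ and a common large $a$. The circuit $Y\mapsto C_a(saJ(Y),-\lceil\gamma a\rceil)$ then accepts every far $Y$ and rejects every such $Y_G$. By Lemma D.2, either $N\ge2^q$ or
$$2q\,2^{\xi q}N\binom{\lfloor(\beta+\xi)q\rfloor}{\lfloor\delta q\rfloor}\ge\binom q{\lfloor\delta q\rfloor}.$$
In the first case we are done. In the second, with $h(x)=-x\log x-(1-x)\log(1-x)$,
$$\frac{\log N}q\ge h(\delta)-(\beta+\xi)\,h\Big(\frac\delta{\beta+\xi}\Big)-\xi\log2-o(1).$$

As $\delta\to\eta\beta$ and $\xi\to0$, the main term tends to $h(\eta\beta)-\beta h(\eta)$. Since $h(\eta)=-\eta\log\psi$ and $\eta\beta=\psi/(1+\psi)$, this limit equals $\log(1+\psi)$. Choose $\delta$ and $\xi$ close enough to their limits, depending on $\eta$ and $\epsilon$. As $m$ is polynomial in $q$, the theorem follows. ∎

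### Proof of Theorem III.2

Identify $[q]$, where $q=2(p-1)$, with the hypotheses other than $p$ and $p'$. Take the sets of Lemma D.2 for $\beta=1/2$ and a small $\xi$, and assume $K>m$. A *transversal* is a subset of $[q]$ with exactly one member of each of the $p-1$ pairs.

Let all streams follow hypothesis $p$. Define $J(Y)$ as follows.

- The entry $(K,p')$ equals $1$.
- For $k<K$ and $l\in[q]$, the entry $(k,l)$ equals $\epsilon/K$ unless $k\in Y$ and $l\notin S_k$.
- All other entries $(k,l)$ with $l\neq p$ equal $\Lambda=1/\epsilon$.

Again each entry is a nondecreasing function of at most one indicator. Use the ray with $c_{p',p}=1$ and all other $c_{i,j}=\epsilon^2/K$. Every term in $\tau(J(Y))$ other than $1/d_{p,p'}$ is then at most $\epsilon$. Without prior information $d_{p,p'}=1$, so the first limit in the theorem holds for every $Y$.

Let $Y$ be far, and let $A\in\mathcal A_p$ use $p'$. Then every stream moves. The hypotheses in $[q]$ used by $A$ number at most $q/2$, so they do not hit $Y$. Some $k\in Y$ therefore contributes $\Lambda$. Hence $\tau(J(Y))\le\epsilon$, which is the second limit.

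Let $G$ be a transversal. We may move stream $K$ to $p'$, and every other stream to a member of $G$ whose entry in $J(Y_G)$ is $\epsilon/K$. Hence $\tau(J(Y_G))\ge1/(1+\epsilon)>1-\epsilon$.

Suppose that the third inequality fails for every far $Y$. As before, Lemma A.1 with $s=1-\epsilon$ gives a circuit with $N\le(2-\epsilon)^p$ gates that accepts every far $Y$ and rejects $Y_G$ for all $2^{p-1}$ transversals.

A set of size less than $q/2+\xi q$ that contains a transversal contains fewer than $\xi q$ complete pairs. It thus contains at most $2^{\xi q}$ transversals. Lemma D.2 yields
$$N\ge2^{\,p-1-2\xi q}/(2q),$$
which exceeds $(2-\epsilon)^p$ for small $\xi$ and large $p$. This is a contradiction. ∎

## Appendix B. Proof of Theorem IV.1

We first establish two properties of $g$.

*First, $g\ge d$.* Suppose that $F_p\neq\emptyset$. The decreasing sequence $(F_s)$ has then stabilized, so $w_u(F_p)\le t_u$ for $u\in F_p$. By (3), $g_t(z)\ge\sum_{u\in F_p}w_u(F_p)\ge d(z)$. Also $z_0\ge d(z)$.

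*Second, $d(z)\le1$ implies $g(z)\le1/\eta$.* This is clear if $z_0\le1$. Otherwise let $F$ attain the minimum in (3), and choose $t$ as in (4) for $x_u=w_u(F)$. If $F\subseteq F_s$, then $w_u(F_s)\le x_u\le t_u$ for $u\in F$, so $F\subseteq F_{s+1}$. Hence $F\subseteq F_p$, and
$$g_t(z)\le\sum_{u\in F}x_u+\sum_{u\notin F}t_u\le1/\eta.$$

By the first property, (5) stops no later than (1) with all thresholds equal to $b/\eta+1$. This gives almost sure termination and, by (2), efficiency $\eta$.

By the second property, $d(z(T))>b$ at stopping. If the decision $A$ differs from the true configuration, its likelihood ratio against the truth has therefore exceeded $e^b$. Ville's inequality and a union bound show that the probability of any error is at most $M^Ke^{-b}=\alpha$.

It remains to build the circuit. Encode $F_s$ by $y^s_u=0$ for $u\in F_s$ and $y^s_u=\infty$ otherwise. Then
$$w_u(F_s)=\sum_{k\in H_u}\min_{v\in U}\max\{z_{k,v'},y^s_v\},$$
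and $y^{s+1}_u$ is a nondecreasing function of $y^s_u$ and $w_u(F_s)$. The statistic $g_t$ is the maximum of $\min_uy^p_u$ and $\sum_u\min\{t_u,w_u(F_p)\}$. Each round takes $O(Kp)$ gates, so the total is $O(Kp^2|\mathcal T|)$. ∎

## Appendix C. Proofs in Section VI

### Proof of Theorem VI.1

Fix a parameter $\theta$ with configuration $H$. With $\bar X^k(n)$ denoting the sample mean,
$$z_{k,l}(n)=\tfrac n2\operatorname{dist}(\bar X^k(n),\Theta_l)^2,\qquad I_{k,l}=\tfrac12\operatorname{dist}(\theta^k,\Theta_l)^2.$$
For any $\delta>0$, Gaussian tail bounds show that $\hat H(n)=H$ and $(1-\delta)nI\le z(n)\le(1+\delta)nI$, except with probability exponentially small in $n$.

*Upper bounds.* Put
$$b(n,\alpha)=x+\sqrt{KMx}+KM/2,\qquad x=\log(2n^2/\alpha).\tag{9}$$
Use $b(n,\alpha_{i,j})$ for $a_{i,j}$ in (1), and $b(n,\alpha)$ for $b$ in (5). These thresholds increase with $n$, so the circuits remain monotone.

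A type-$(i,j)$ error at time $n$ requires $z(n)[H]\ge b(n,\alpha_{i,j})$. Moreover, $2z(n)[H]\le n\sum_k\|\bar X^k(n)-\theta^k\|^2$, which is a $\chi^2_{KM}$ variable. Laurent and Massart (2000, Lemma 1) showed that $\mathrm P(\chi^2_v\ge v+2\sqrt{vx}+2x)\le e^{-x}$. The error probability is thus at most $\sum_n\alpha_{i,j}/(2n^2)<\alpha_{i,j}$.

For fixed $\delta>0$ we have $b(n,\alpha)\le(1+\delta)|\log\alpha|+O(1+\log n)$. Summing the exponential tail bounds shows that the expected sample size of (1) is asymptotically at most the right side of (2). That of (5) is at most $1/\eta$ times as large. The lower bound of Xing (2026) for composite hypotheses is asymptotically the same expression, so (2) remains valid.

*Lower bounds.* Lemma A.1 holds for every drift of this model. Its drifts are closed under positive scaling, because the $\Theta_l$ are cones. In the proof of (6), replace $\mathrm P_A$ by a parameter with configuration $A$ whose divergence from $\theta$ is close enough to $I[A]$.

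Given an $H$-matrix $J$, set $\theta^k_l=-2\sqrt{J_{k,l}}$. The resulting drift has three properties.

- $I\ge J$, because $\Theta_l\subseteq\{x:x_l\ge x_{H^k}\}$.
- $I\le2J$, because raising coordinate $l$ to zero reaches the closure of $\Theta_l$.
- $I_{k,l}=J_{k,l}$ at the smallest positive entries of each row, because averaging coordinates $l$ and $H^k$ then reaches that closure.

Write $J^\Lambda(Y)$ for either matrix of Appendix A. Within each row, its positive entries other than $\Lambda$ are equal. The drift built from it therefore lies between $J^\Lambda(Y)$ and $J^{2\Lambda}(Y)$.

For far $Y$, build the drift from $J^\Lambda(Y)$. It obeys the same upper bound on $\tau$, and it is at most $J^{2\Lambda}(Y)$. In Theorem III.2 it also has the same $\tau$ without prior information.

For $Y_G$, build the drift from $J^{2\Lambda}(Y_G)$. It is at least that matrix. It obeys the same lower bound on $\tau$, because the close alternative uses no large entry.

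By Lemma A.1 and monotonicity, the circuit $Y\mapsto C_a(saJ^{2\Lambda}(Y),-\lceil\gamma a\rceil)$ accepts and rejects the sets required in Appendix A. The counting is unchanged. ∎

### Proof of Proposition VI.1

We may assume that $1/\eta$ is an integer. Take a CNF formula with $p-1$ variables and $K-1$ clauses. Identify the two literals of each variable with one of the first $p-1$ pairs. A hypothesis is *cheap* for stream $k<K$ if it is a literal of clause $k$. For stream $K$, only $p'$ is cheap.

Let $Q=400MK/\eta$. In every stream, hypothesis $p$ has success probability $1/2$. Hypothesis $l\ne p$ has success probability $1/2+l/Q$ if it is cheap and $3/4+l/Q$ otherwise. Let $H$ assign $p$ to all streams.

The divergence from probability $1/2$ to $1/2+x$ is $-\frac12\log(1-4x^2)$. Cheap entries of the drift therefore lie in $[Q^{-2},4M^2Q^{-2}]$, and the other positive entries exceed $1/8$.

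Set $a=a_{p',p}=10MQ^2+\lceil\Pi(p,K,Q)\rceil$, and set all other $a_{i,j}=10M$. The levels sum to less than $0.1$. Run the algorithm on fair coins for $n=90a/\eta$ steps, and let $E=\{T\le n,\ D=H\}$.

If the formula is unsatisfiable, then $d_{p,p'}(I)\ge1/8$, so $\mathrm E_H[T]\le9a/\eta$. By Markov's inequality, $\mathrm P_H(E)\ge0.8$.

If it is satisfiable, some $A\in\mathcal A_p$ uses $p'$ and only cheap entries. Then $nI[A]\le a/400$ and $\mathrm P_A(E)\le2^{-a}$. The data-processing inequality gives $nI[A]\ge(a\,\mathrm P_H(E)-1)\log2$, so $\mathrm P_H(E)<0.1$.

This decides satisfiability in randomized polynomial time. ∎

## Appendix D. Supporting lemmas

A *circuit on subsets of $[m]$* is a monotone circuit in which every input is a nondecreasing function of at most one indicator $1\{k\in Y\}$. The first lemma is the bottleneck argument of Haken and Cook (1999) and Jukna (1999). We prove it in the form we need.

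**Lemma D.1.** *Let $q,r\ge2$ be integers, and let a random set contain each element of $[m]$ independently with probability $1/(8r)$. Suppose that a circuit on subsets of $[m]$ with $N<2^q$ gates accepts this set with probability at least $1/2$. Then there are at most $N(2q)^r$ sets of size $r$ such that every rejected set is disjoint from one of them.*

*Proof.* Start with the family $\mathcal X$ of rejected sets and the family $\mathcal Y$ of accepted sets. We will delete members of both. Let $\phi$ be an input or a gate, and define, relative to the current families:

- $X\in\mathcal X$ is *narrow* at $\phi$ if some $B\subseteq[m]\setminus X$ with $|B|<r$ meets every $Y\in\mathcal Y$ with $\phi(Y)>\phi(X)$.
- $Y\in\mathcal Y$ is *narrow* at $\phi$ if some $B\subseteq Y$ with $|B|<q$ is contained in no $X\in\mathcal X$ with $\phi(X)<\phi(Y)$.

All sets are narrow at the inputs, with $|B|\le1$. Deletions preserve narrowness. We go through the gates in order, and at each gate we simultaneously delete all sets that are not narrow there.

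Consider the moment just before the deletion at $\phi$. The inequality $\phi(Y)>\phi(X)$ forces the same inequality at one of the two arguments of $\phi$. By taking unions, every remaining $X$ has a set $B(X)$ as in the definition but of size less than $2r$. Likewise, every remaining $Y$ has a set $B(Y)$ of size less than $2q$.

We claim that, for each $j\le r$, there are at most $(2q)^j$ sets of size $j$ such that every $X$ deleted at $\phi$ avoids one of them. For $j=0$, take the empty set. Let $S$ be one of the sets for some $j<r$. Among the $X$ deleted at $\phi$ that avoid $S$, if there are any, choose $X_S$ to maximize $\phi$. Since $X_S$ is not narrow, some $Y\in\mathcal Y$ avoids $S$ and has $\phi(Y)>\phi(X_S)$. Each of these $X$ then has $\phi(X)<\phi(Y)$, so it misses an element of $B(Y)$. Replacing $S$ by the sets $S\cup\{k\}$, $k\in B(Y)$, proves the claim.

Symmetrically, every $Y$ deleted at $\phi$ contains one of at most $(2r)^q$ sets of size $q$. Here, given $S$ with $|S|<q$, choose a deleted $Y_S\supseteq S$ that minimizes $\phi$. Some $X\in\mathcal X$ contains $S$ and has $\phi(X)<\phi(Y_S)$, and we extend $S$ by the elements of $B(X)$.

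Each gate therefore removes from $\mathcal Y$ a probability of at most $(2r)^q(8r)^{-q}=4^{-q}$. At the end, $\mathcal Y$ has probability greater than $1/2-2^{-q}\ge1/4$.

If some $X$ remained, it would be narrow at the output. A set of fewer than $r$ elements would then meet every remaining $Y$, and $\mathcal Y$ would have probability less than $1/8$. So every $X$ is deleted, and the claim with $j=r$ completes the proof. ∎

**Lemma D.2.** *Fix $\beta\in(0,1)$ and $\xi\in(0,1-\beta)$. For all large $q$ there are $m=q^{O(1)}$ sets $S_1,\dots,S_m\subseteq[q]$ with the following property, in the terminology of Appendix A. Suppose that a circuit on subsets of $[m]$ with $N<2^q$ gates accepts every far $Y$. Then there are at most $2q\,2^{\xi q}N$ subsets of $[q]$, each of size less than $(\beta+\xi)q$, such that every $G$ for which $Y_G$ is rejected lies in one of them.*

*Proof.* Set
$$r=\Big\lceil\frac{\xi q}{\log_2(2q)}\Big\rceil,\quad\nu=8r(q+1),\quad\omega=\Big\lceil\frac{\log(3\nu)+q/r}\xi\Big\rceil,\quad m=\lceil2\nu(1-\beta)^{-\omega}\rceil.$$
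Then $\omega=O(\log q)$, so $m=q^{O(1)}$, with constants depending on $\beta$ and $\xi$. Form each $S_k$ independently from $\omega$ independent uniform draws from $[q]$. The number of sets $S_k$ disjoint from a given $G$ is binomial with mean $m(1-|G|/q)^\omega$.

- If $|G|\le\beta q$, the mean is at least $2\nu$. By Chernoff's bound, the number is below $\nu$ with probability at most $e^{-\nu/4}\le e^{-q}$.
- If $|G|\ge(\beta+\xi)q$, the mean is at most $3\nu e^{-\xi\omega}\le e^{-q/r}$. The number is at least $r$ with probability at most the $r$th power of the mean, which is at most $e^{-q}$.

Since $2^qe^{-q}<1$, we can fix sets for which neither event occurs for any $G$. The random set of Lemma D.1 then fails to be far with probability at most
$$2^q\big(1-1/(8r)\big)^\nu\le2^qe^{-q-1}<1/2.$$

That lemma provides at most $N(2q)^r\le2q\,2^{\xi q}N$ sets $S\subseteq[m]$ of size $r$. If $Y_G$ avoids $S$, then $G\subseteq[q]\setminus\bigcup_{k\in S}S_k$. This last set is disjoint from $r$ of the $S_k$, so its size is less than $(\beta+\xi)q$. ∎

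**Lemma D.3.** *For any $\eta\in(0,1)$, there is a set $\mathcal T$ of size $O(p^3(1+\eta)^p)$ with property (4).*

*Proof.* Round each $x_u$ up to a multiple of $p^{-2}$. This leaves at most $(p^2+2)^p$ pairs $(F,x)$, each with $\sum_ux_u\le1+1/p$. Fix one of them, and put $n=p-|F|$ and $\mu=1/(1+\eta)$.

Draw $j$ uniformly from $\{0,\dots,p\}$. Given $j$, let the $t_u$ be independent. Each is zero with probability $1-\mu$, and is otherwise exponential with rate $\eta j$ (equal to $\infty$ if $j=0$).

Condition on a value $j\le n$. The first requirement in (4) has probability at least $\mu^{|F|}e^{-\eta j-1}$. The second is independent of it, and holds if exactly $j$ coordinates outside $F$ are nonzero and their sum is at most $1/\eta-1$. Such a sum meets this bound with the probability that a Poisson variable of mean $(1-\eta)j$ is at least $j$. The second requirement therefore has probability at least
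$$\binom nj\mu^j(1-\mu)^{n-j}\,e^{-(1-\eta)j}\,\frac{((1-\eta)j)^j}{j!},$$
where $0^0=1$.

Now $e^{-j}j^j/j!\ge1/(e\sqrt p)$ and $\mu(1-\eta)+1-\mu=\mu$. Averaging over $j$ and using the binomial theorem, we find that (4) holds with probability at least
$$\frac{\mu^{|F|}\mu^{n}}{e^2\sqrt p\,(p+1)}=\frac{(1+\eta)^{-p}}{e^2\sqrt p\,(p+1)}.$$
By a union bound over the pairs $(F,x)$, a list of $O(p^3(1+\eta)^p)$ independent draws serves all of them with positive probability. ∎
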